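# SHARP BLACK-BOX LIMITS OF NOISE-INFORMED CONFORMAL PREDICTION UNDER CONSERVATIVE STATE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-Informed Conformal Prediction (NICP) calibrates a trajectory world model on noisy states by propagating the covariance $S$ reported by a state estimator through the model. If the noise is Gaussian and the report is exact, one extra model evaluation suffices. We determine what happens when the report is only conservative, so that the Gaussian noise has an unknown covariance between $S/\kappa$ and $S$. The model is $L$-Lipschitz and is accessed through local queries, such as values and Jacobians. For $S=I_d$ and $e^{cd}$ queries, we find the smallest worst-case excess standard deviation of a valid propagation method, with its exact leading constant as $d\to\infty$. The excess is of order $L\sqrt d$ precisely when $c<\frac12\log\mathrm{Sp}(\kappa)$, where $\mathrm{Sp}$ is Specht's ratio. For general $S$ of growing effective rank, one query is asymptotically as good as any number subexponential in that rank. The barrier extends to every valid black-box prediction-set method, even with Gaussian errors and unlimited calibration data. On a linear reference system, with $L$ a large enough constant, the optimal set radius below the threshold is asymptotically that of the triangle-inequality baseline that NICP was designed to improve. Above the threshold, it is the oracle radius.

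## 1 INTRODUCTION

A robot rarely observes its true state, so the prediction errors of its world model must be measured against estimates. Consecutive estimation errors can cancel, which makes the measured errors too small. NICP (Anonymous, 2026) compensates by adding artificial noise to each calibration residual. The covariance of this noise comes from a *covariance mapping*, which must dominate the effect of input noise on the model output.

That paper justifies three mappings. Jacobian propagation is valid for affine models. The matrix $L^2\operatorname{tr}(S)I$ is valid for every $L$-Lipschitz model, but is usually far too large. A Monte Carlo mapping is valid for any model with a single sample, provided that the noise is Gaussian with *exactly* the reported covariance. The experiments, however, use nonlinear models and inexact estimators. Its Table 8 lists a coordinate whose normalized squared estimation error is $0.032$, which corresponds to a variance about thirty times smaller than reported.

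This leaves a natural question. Is there a cheap and accurate mapping for nonlinear models that stays valid when the estimator overstates its uncertainty? One might expect overstatement to make NICP safer. We show that, for black-box Lipschitz models, it makes accurate propagation exponentially expensive, and we compute the exponent.

We make three contributions, all for conditionally Gaussian input noise in the high-dimensional limit. **i)** We give a one-query mapping and prove that no mapping with subexponentially many queries has a smaller worst-case excess, to leading order. **ii)** For an isotropic report, we determine the entire trade-off between queries and excess. **iii)** With Gaussian prediction errors, we prove matching bounds on the size of prediction sets of any shape on a linear reference system. As a consequence, for every $\kappa>1$, NICP with Monte Carlo or Jacobian propagation can have coverage tending to zero.

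## 2 RELATED WORK

**Uncertainty Propagation with Guarantees.** Linearization and the unscented transform (Julier & Uhlmann, 2004) are black-box methods in our sense. Kofnov et al. (2025) and Cheah & Hu (2024) obtain guarantees from the model's structure, which lies outside our query model. The closest upper bounds are those of Figueiredo et al. (2025), who propagate Wasserstein ambiguity sets through nonlinear functions by quantization. Our one-query mapping is an instance of the standard Lipschitz transport bound recalled in their Remark 3. Its optimality is the new part. We know of no earlier query lower bound for conservative covariance propagation.

**Conformal Prediction under Noisy Data.** Einbinder et al. (2024) and Feldman et al. (2026) give conditions under which noisy or imputed labels yield coverage of clean labels. Another approach enlarges the set by a bound on the noise (Gendler et al., 2022; Huang et al., 2026). This is the *Robust CP* baseline of Anonymous (2026). Theorem 3 identifies a regime in which that baseline is optimal.

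**Query Complexity.** Hidden bumps and local oracles go back to Bakhvalov (1959) and Nemirovski & Yudin (1983). Random rotations are a standard way to hide structure, as in Chewi et al. (2023). Súkeník et al. (2022) show that smoothing certificates transfer poorly between high-dimensional Gaussians of different variances. Liu (2026) treats Gaussians with bounded covariance as a communication channel to prove sampling lower bounds. Our exponential-query mapping uses the principle that a change of measure costs about $e^{\mathrm{KL}}$ samples (Chatterjee & Diaconis, 2018).

## 3 PRELIMINARIES

**Noisy prediction errors.** We follow Anonymous (2026) at a fixed time step. The model is $f:\mathbb R^d\to\mathbb R^{d_y}$. The true input $x$ and target $y$ are observed as $x^{\rm obs}=x+\epsilon^x$ and $y^{\rm obs}=y+\epsilon^y$. Write $m=f(x)-y$ and $u=f(x^{\rm obs})-f(x)$. The true and observed errors are

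$$e^{\rm true}=f(x^{\rm obs})-y=m+u,\qquad e^{\rm obs}=e^{\rm true}-\epsilon^y .$$

If $\epsilon^y$ is centered and uncorrelated with $m$, expanding squares gives the trace form of the identity behind NICP:

$$\mathbb E\|e^{\rm true}\|^2=\mathbb E\|e^{\rm obs}\|^2+\mathbb E\|u\|^2-\mathbb E\|u-\epsilon^y\|^2. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $g$ is a standard Gaussian vector.

**Two standard facts.** The Gaussian Poincaré inequality states that $\operatorname{Var}h(g)\le\lambda^2$ for every $\lambda$-Lipschitz real function $h$.

Let $\mathrm{kl}(\theta\|p)=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p}$. If $P$ is a uniformly random orthogonal projection of rank $k$ in $\mathbb R^n$ and $0<k/n<p<1$, then every fixed $z$ satisfies

$$\mathbb P\big(\|Pz\|^2>p\|z\|^2\big)\le \exp\big(-\tfrac n2\,\mathrm{kl}(k/n\,\|\,p)\big) \tag{2}$$

(Dasgupta & Gupta, 2003, Lemma 2.2). We write $P^\perp=I-P$.

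## 4 METHODOLOGY

### 4.1 PROBLEM STATEMENT

Fix $L>0$, a reported covariance $S\succ0$, and $\kappa\in(1,\infty]$. Put $a=\kappa^{-1/2}$ and

$$\mathcal S=\{\Sigma: a^2S\preceq\Sigma\preceq S\}.$$

**Assumption 1.** *Trajectories are i.i.d., and $f$ is $L$-Lipschitz. Given the current information, which includes $x^{\rm obs}$, the noise $\epsilon^x$ has law $\mathcal N(0,\Sigma)$ for some unknown $\Sigma\in\mathcal S$.*

The choice $\kappa=\infty$ says only that the estimator is conservative. Bounded miscalibration in both directions reduces to Assumption 1 after rescaling $S$.

A *query* at $q$ may return anything determined by $f$ in an arbitrarily small neighborhood of $q$, including all derivatives that exist. Our algorithms use only values. A *covariance mapping* $\Psi(f,x)$ knows $x$, $f(x)$, $S$, $L$ and $\kappa$. It makes at most $Q\ge1$ adaptive, randomized queries and returns a positive semidefinite $d_y\times d_y$ matrix. It is *valid* if

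$$\mathbb E\,\Psi(f,x^{\rm obs})\succeq\operatorname{Cov}(u)$$

whenever Assumption 1 holds. This is the condition imposed on the mapping by NICP.

We compare a mapping with the worst-case root mean square perturbation

$$R(f,x)=\sup_{\Sigma\in\mathcal S}\big(\mathbb E_{\epsilon\sim\mathcal N(0,\Sigma)}\|f(x)-f(x-\epsilon)\|^2\big)^{1/2}\le L\sqrt{\operatorname{tr}S}.$$

With full knowledge of $f$, one could return the valid matrix $R(f,x)^2I$. The *minimax excess* is

$$\Delta(S,Q)=\inf_{\Psi\text{ valid}}\ \sup_{f,\,x}\ \Big(\|\mathbb E\Psi(f,x)\|^{1/2}-R(f,x)\Big),$$

where $f$ ranges over $L$-Lipschitz models. Since $R$ already accounts for the unknown $\Sigma$, the excess measures only the cost of limited access to the model. The mapping $L^2\operatorname{tr}(S)I$ has excess $L\sqrt{\operatorname{tr}S}$.

### 4.2 OPTIMAL COVARIANCE MAPPINGS

The results in this subsection hold for every $d_y\ge1$. Draw one sample $w\sim\mathcal N\big(0,(\frac{1+a}2)^2S\big)$ and return

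$$\Psi_1(f,x)=\Big(\|f(x)-f(x-w)\|+\tfrac{1-a}2L\sqrt{\operatorname{tr}S}+L\|S\|^{1/2}\Big)^2I. \tag{3}$$

This mapping is valid in every dimension.

**Theorem 1.** *Fix $\kappa$ and $L$, and consider a sequence of problems with $\log(2Q)=o(\operatorname{tr}S/\|S\|)$.*

*i) We have $\Delta(S,Q)=\big(\frac{1-a}{2}+o(1)\big)L\sqrt{\operatorname{tr}S}$, and $\Psi_1$ attains this value.*

*ii) Fix $\rho\in[0,L)$ and $C_0>0$. Let $\Psi$ be a valid $Q$-query mapping with $\|\mathbb E\Psi(f,x)\|\le C_0L^2\operatorname{tr}S$ for all $L$-Lipschitz $f$ and all $x$. For every $\rho$-Lipschitz $f_0$ and any inputs with $\|x_+-x_-\|>2\operatorname{tr}S/\|S\|^{1/2}$,*

$$\tfrac12\mathbb E\Psi(f_0,x_+)+\tfrac12\mathbb E\Psi(f_0,x_-)\succeq\Big(\tfrac{(1-a)^2}{4}-o(1)\Big)(L-\rho)^2\operatorname{tr}(S)\,I .$$

For $\kappa=\infty$, the first query halves the excess of the Lipschitz mapping, and subexponentially many further queries gain nothing to leading order. Part ii) shows that ordinary models also pay this cost. An affine $f_0$ needs a variance of at most $\rho^2\|S\|$, yet receives one of order $\operatorname{tr}S$ in every output direction.

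To describe exponential budgets, define

$$\ell(\theta,p)=\Big(\sqrt{\theta(1-p)}-a\sqrt{(1-\theta)p}\Big)_+,$$

$$\gamma_\kappa(c)=\sup\big\{\ell(\theta,p)^2:\ 0<\theta\le p<1,\ \mathrm{kl}(\theta\|p)\ge2c\big\}. \tag{4}$$

Also set

$$c_*(\kappa)=\tfrac12\log\mathrm{Sp}(\kappa),\qquad \mathrm{Sp}(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa},\qquad c_*(\infty)=\infty .$$

Here $\mathrm{Sp}$ is the constant in the reverse arithmetic–geometric mean inequality of Specht (1960).

**Theorem 2.** *Fix $\kappa$, $L$ and $c\ge0$. If $\log Q=cd+o(d)$ as $d\to\infty$, then*

$$\Delta(I_d,Q)=\big(\sqrt{\gamma_\kappa(c)}+o(1)\big)L\sqrt d .$$

*Moreover, $\gamma_\kappa(c)>0$ if and only if $c<c_*(\kappa)$.*

The formula has a geometric meaning. The hardest noise has variance $1$ on a hidden subspace of dimension $\theta d$ and variance $1/\kappa$ elsewhere. A query places a fraction $p$ of its squared norm in that subspace with probability at most $e^{-d\,\mathrm{kl}(\theta\|p)/2}$. Typical noise lies at distance about $\ell(\theta,p)\sqrt d$ from the cone that the queries can reach. Appendix A proves the upper bounds and Appendix B the lower bounds.

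### 4.3 OPTIMAL PREDICTION SETS

A method might avoid covariance mappings altogether. To cover all methods, let $d_y=d$ and $S=I_d$, and impose Gaussian errors, as the coverage theorem for NICP does.

**Assumption 2.** *The vectors $m$ and $\epsilon^y$ are uncorrelated, and $(e^{\rm obs},e^{\rm true})$ is jointly centered Gaussian. For known constants $\bar\sigma,\nu>0$, we have $\operatorname{Cov}(e^{\rm obs})\preceq\bar\sigma^2I$ and $\operatorname{Cov}(\epsilon^y)\preceq\nu^2I$.*

The matrix $\nu^2I$ represents the estimator's report at the next time step. A *procedure* sees $N$ noisy calibration pairs and a noisy test input. It makes at most $Q$ queries in total and returns a measurable set $\widehat{\mathcal C}$. It is *valid* if $\mathbb P(y_{N+1}\in\widehat{\mathcal C})\ge1-\alpha$ whenever Assumptions 1 and 2 hold. Let $\operatorname{rad}(\widehat{\mathcal C})$ be the radius of a ball with the same volume as $\widehat{\mathcal C}$.

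We measure size on the following *reference system*, where $0\le\rho\le\min(L,\nu)$, $0<\sigma\le\bar\sigma$, and $g$ is independent of $\epsilon^x$:

$$f(x)=\rho x,\quad x^{\rm obs}=0,\quad \epsilon^x\sim\mathcal N(0,I),\quad y=\rho x+\sigma g,\quad \epsilon^y=\rho\,\epsilon^x. \tag{5}$$

The state estimate sits at a waypoint, and the two observation noises cancel in $e^{\rm obs}$. In units of $\sqrt d$, the oracle radius is asymptotically $\sqrt{\sigma^2+\rho^2}$. Robust CP has radius $\sigma+\nu$.

Let $r_*(c)$ be the infimum of all $r$ for which there are valid procedures, one for each large $d$, with $\log Q\le cd+o(d)$ and $\mathbb P(\operatorname{rad}(\widehat{\mathcal C})>r\sqrt d)\to0$ on (5). The calibration size $N$ is unrestricted.

**Theorem 3.** *Fix $\alpha\in(0,1)$, $c\ge0$ and the constants above.*

*i) If $\rho=0$ and $L\le\nu$, then $r_*(c)=\sqrt{\sigma^2+L^2\gamma_\kappa(c)}$.*

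*ii) If $c\ge c_*(\kappa)$, then $r_*(c)=\sqrt{\sigma^2+\rho^2}$.*

*iii) If $c<c_*(\kappa)$, there is a finite $L_0=L_0(\kappa,c,\sigma,\nu)$ such that $r_*(c)=\sigma+\nu$ for all $L\ge L_0$.*

Thus, when only a loose Lipschitz bound is known, any leading-order gain over Robust CP on (5) requires exponentially many queries. This conclusion does not depend on the observed input being constant.

**Corollary 1.** *In (5), let $x^{\rm obs}\sim\mathcal N(0,\tau^2I)$ independently of the noise, for a fixed $\tau>0$, and require $N\le Q$. Then part iii) holds with threshold $c_*(\kappa_\tau)>0$, where $\kappa_\tau=(1+\tau^2)/(a^2+\tau^2)$, and with $L_0$ also depending on $\tau$.*

**Corollary 2.** *Fix $\kappa>1$ and $L>0$. Run NICP with the Euclidean score and either Jacobian propagation or $K$-sample Monte Carlo propagation. Suppose that $N\ge1/\alpha$ and $\log(NK)=o(d)$, with $K=1$ in the Jacobian case. There are instances satisfying Assumptions 1 and 2 on which its coverage tends to zero.*

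Corollary 2 is consistent with the coverage theorem of Anonymous (2026), which assumes that the mapping dominates $\operatorname{Cov}(u)$. It shows that a conservative estimator does not supply that hypothesis. The proofs are in Appendix C.

## 5 WORKED EXAMPLES

We report evaluations of the formulas, not experiments.

**Effect of estimator conservativeness.** Table 1 gives the squared excess at subexponential budgets, in units of $L^2\operatorname{tr}S$, and the threshold exponent. As $\kappa\downarrow1$, we have $c_*(\kappa)\sim(\kappa-1)^2/16$.

Table 1: Constants in Theorems 1 and 2.

| $\kappa$ | 2 | 4 | 10 | 30 | $\infty$ |
|---|---|---|---|---|---|
| $\gamma_\kappa(0)=(1-a)^2/4$ | 0.021 | 0.063 | 0.117 | 0.167 | 0.250 |
| $c_*(\kappa)$ | 0.030 | 0.117 | 0.310 | 0.630 | $\infty$ |

**Effect of dimension.** The obstruction is already present in the twelve noisy coordinates used by Anonymous (2026). For $\kappa=\infty$ and every $Q\ge1$, Appendix B.2 proves

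$$\Delta(I_{12},Q)\ge0.46\,L\,Q^{-1/8}. \tag{6}$$

Reducing the excess to $0.046L$ therefore takes at least $10^8$ queries.

## 6 CONCLUSION AND LIMITATIONS

The one-sample guarantee of NICP depends on exact consistency of the estimator. For any fixed $\kappa>1$, accurate black-box propagation requires exponentially many queries, with an exponent given by Specht's ratio.

These are worst-case results. They do not show that trained world models fail, and methods that inspect the network weights may do better. The matching constants are asymptotic, the full trade-off is proved only for isotropic reports, and we count queries rather than running time. Theorem 3 concerns joint prediction sets. Its part iii) uses correlation between $e^{\rm obs}$ and $\epsilon^y$, which the coverage theorem for NICP permits. If the two are known to be uncorrelated, that lower bound no longer applies, while parts i) and ii) are unchanged.

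## A COVARIANCE MAPPING CONSTRUCTIONS

Fix $f$ and $x$. Write $R=R(f,x)$ and $\varphi(z)=\|f(x)-f(x-z)\|$, which is $L$-Lipschitz. The admissible noise laws are those of $S^{1/2}Ag$, where $A$ is symmetric with spectrum in $[a,1]$. Let $\mu_A$ and $R_A$ be the mean and root mean square of $\varphi(S^{1/2}Ag)$, so that $R=\sup_AR_A$. The Minkowski and Poincaré inequalities give

$$|R_A-R_B|\le L\|S^{1/2}(A-B)\|_F,\qquad \mu_A\le R_A\le\mu_A+L\|S\|^{1/2}. \tag{7}$$

Since $\operatorname{Cov}(u)\preceq\mathbb E\|u\|^2I$, a mapping $\psi I$ is valid if $\mathbb E\psi\ge R^2$ for all $f$ and $x$.

### A.1 One-Query Construction

**Proposition 1.** *The mapping (3) is valid and has excess at most $\frac{1-a}2L\sqrt{\operatorname{tr}S}+L\|S\|^{1/2}$.*

*Proof.* Call this bound $\delta$ and let $t=(1+a)/2$. Every admissible $A$ has $\|A-tI\|\le(1-a)/2$, so (7) gives $R\le\mu_{tI}+\delta$. For $\psi=(\varphi(w)+\delta)^2$, the Jensen and Minkowski inequalities yield

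$$R\le\mu_{tI}+\delta\le(\mathbb E\psi)^{1/2}\le R_{tI}+\delta\le R+\delta.\qquad\square$$

### A.2 The Trade-Off Function

**Lemma 1.** *The function $\gamma_\kappa$ is continuous and nonincreasing, $\gamma_\kappa(0)=(1-a)^2/4$, and $\gamma_\kappa(c)>0$ exactly when $c<c_*(\kappa)$.*

*Proof.* Monotonicity is immediate. Since $\ell$ is nonincreasing in $p$, we have $\gamma_\kappa(0)=\sup_\theta(1-a)^2\theta(1-\theta)$.

For $p\ge\theta$, we have $\partial_p\mathrm{kl}(\theta\|p)\ge4(p-\theta)$. Let $(\theta,p)$ be feasible in (4) for $c$, and let $\eta>0$. If $p+\eta<1$, then $(\theta,p+\eta)$ is feasible for $c+\eta^2$, and $\ell$ decreases by at most $2\sqrt\eta$. Otherwise $\ell(\theta,p)\le\sqrt\eta$. Hence $\sqrt{\gamma_\kappa(c)}\le\sqrt{\gamma_\kappa(c+\eta^2)}+2\sqrt\eta$, which proves continuity.

Finally, $\ell(\theta,p)>0$ exactly when $p<p_0(\theta):=\theta/(\theta+a^2(1-\theta))$. This always holds if $a=0$. If $a>0$, it follows that $\gamma_\kappa(c)>0$ exactly when $2c$ is less than the maximum of

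$$\mathrm{kl}(\theta\|p_0(\theta))=\log(1+\theta(\kappa-1))-\theta\log\kappa .$$

This concave function is maximized at $\theta=1/\log\kappa-1/(\kappa-1)$, with value $\log\mathrm{Sp}(\kappa)$. $\square$

**Lemma 2.** *Let $c>0$. Let the symmetric matrix $A$ have eigenvalues $\theta_j+(1-\theta_j)a$, where the $\theta_j\in[0,1]$ have mean $\theta\in(0,1)$. There are $t>0$, depending only on $\theta,c,\kappa$, and $B\succ0$ with spectrum in $[a,1]$ such that*

$$\|A-B\|_F^2\le\gamma_\kappa(c)\,d,\qquad \mathrm{KL}\big(\mathcal N(0,B^2)\,\|\,\mathcal N(0,t^2I)\big)\le cd,\qquad B^2\preceq (t^2/\theta)I .$$

*Proof.* Let $p_1\in(\theta,1)$ solve $\mathrm{kl}(\theta\|p_1)=2c$, and put $p=\min(p_0(\theta),p_1)$. Then $\ell(\theta,p)^2\le\gamma_\kappa(c)$, because either $\ell(\theta,p)=0$ or $(\theta,p)$ is feasible. Define

$$t=\sqrt{\theta p}+a\sqrt{(1-\theta)(1-p)},\qquad b_1=t\sqrt{\tfrac p\theta},\qquad b_0=t\sqrt{\tfrac{1-p}{1-\theta}} .$$

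Expanding in the orthonormal basis $(\sqrt p,\sqrt{1-p})$, $(\sqrt{1-p},-\sqrt p)$ gives

$$\big(\sqrt\theta,\ a\sqrt{1-\theta}\big)=\big(\sqrt\theta\,b_1,\ \sqrt{1-\theta}\,b_0\big)+\ell(\theta,p)\big(\sqrt{1-p},\ -\sqrt p\big).$$

Together with $p\ge\theta$, this shows that $a\le b_0\le b_1\le1$ and

$$\theta(1-b_1)^2+(1-\theta)(a-b_0)^2=\ell(\theta,p)^2 .$$

The divergence of $\mathcal N(0,b^2)$ from $\mathcal N(0,t^2)$ is the convex function $h(b)=b^2/(2t^2)-\frac12-\log(b/t)$. Substitution gives

$$\theta h(b_1)+(1-\theta)h(b_0)=\tfrac12\mathrm{kl}(\theta\|p)\le c .$$

Let $B$ have the eigenvectors of $A$ and eigenvalues $\theta_jb_1+(1-\theta_j)b_0$. Convexity of the square and of $h$ proves the first two claims. The third follows from $b_1^2\le t^2/\theta$. $\square$

### A.3 Rejection-Sampling Construction

**Proposition 2.** *Let $S=I_d$ and $c\ge0$. For large $d$, there is a statistic $\psi(f,x)\ge0$ using at most $e^{cd}$ queries such that, uniformly in $f$ and $x$,*

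$$R^2\le\mathbb E\psi\le\big(R+(\sqrt{\gamma_\kappa(c)}+o(1))L\sqrt d\big)^2,\qquad \mathbb E\psi^2\le CL^4d^2,$$

*where $C$ is an absolute constant.*

*Proof.* For $c=0$, use Proposition 1 and $\varphi(w)\le L\|w\|$. For $c>0$, continuity and a diagonal argument reduce the claim to proving it with $\gamma_\kappa(c')$ in place of $\gamma_\kappa(c)$, for each fixed $c'\in(0,c)$.

*A net of covariances.* Put $n=\lceil d^{1/4}\rceil$. Let $\mathcal A$ consist of the matrices $ODO^\top$, where $D$ is diagonal with entries in $\{a+(1-a)j/n:1\le j<n\}$ and $O$ belongs to a maximal $\frac12$-separated set of orthogonal matrices in Frobenius norm. A volume comparison gives $|\mathcal A|\le n^d(1+4\sqrt d)^{d^2}\le e^{d^3}$ for large $d$. Every admissible matrix is within Frobenius distance $d^{1/4}+1$ of $\mathcal A$.

Apply Lemma 2 with $c'$ to each $A\in\mathcal A$. Its mean $\theta$ is at least $1/n$ and is a multiple of $1/(nd)$. Thus at most $nd$ values of $t$ occur.

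*Queries.* Put $M=\exp(c'd+n\sqrt d)$. For each value of $t$, evaluate $\varphi$ at $\lceil Md^4\rceil$ independent samples from $\mathcal N(0,t^2I)$. The total is $e^{c'd+o(d)}\le e^{cd}$ queries. These samples are reused across the net.

*Estimation.* Fix $A\in\mathcal A$ with its $B$ and $t$. Let $\Lambda$ be the density of $\mathcal N(0,B^2)$ with respect to $\mathcal N(0,t^2I)$. Under the former law, $\log\Lambda$ has mean at most $c'd$ and variance $\frac12\|B^2/t^2-I\|_F^2\le dn^2/2$. By Chebyshev's inequality, $\{\Lambda\le M\}$ has probability at least $1/2$ under that law.

Accept each sample independently with probability $(\Lambda/M)\mathbf 1\{\Lambda\le M\}$. The overall acceptance probability is at least $1/(2M)$. By the Chernoff bound, at least $d^4/4$ samples are accepted, except with probability $e^{-d^4/16}$.

Given their number, the accepted samples are i.i.d. from $\mathcal N(0,B^2)$ conditioned on $\{\Lambda\le M\}$. By the Poincaré and Chebyshev inequalities, each has $|\varphi-\mu_B|>3L$ with probability at most $2/9<1/4$. Let $\widehat\mu_A$ be a median of their $\varphi$-values, or zero if there are none. Hoeffding's inequality gives

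$$\mathbb P(|\widehat\mu_A-\mu_B|>3L)\le e^{-d^4/16}+e^{-d^4/32}.$$

For large $d$, all the estimates are therefore accurate simultaneously with probability at least $1-1/d$.

*Output.* Let $\delta=L\big(\sqrt{\gamma_\kappa(c')d}+d^{1/4}+5\big)$, and set

$$\widehat R=\min\Big\{L\sqrt d,\ \max_{A\in\mathcal A}\widehat\mu_A+\delta\Big\},\qquad\psi=\widehat R^2+L^2 .$$

When all estimates are accurate, (7) and Lemma 2 give $\widehat R\ge R$. Each $B$ is admissible, so also $\widehat R\le R+\delta+3L$. Since $R,\widehat R\le L\sqrt d$, we obtain

$$R^2\le(1-1/d)R^2+L^2\le\mathbb E\psi\le(R+\delta+3L)^2+2L^2.$$

Finally, $\psi\le2L^2d$. $\square$

Proposition 1 gives the upper bound in Theorem 1, and in Theorem 2 for $c=0$. For $c>0$, apply Proposition 2 at rates increasing to $c$ and use Lemma 1.

## B PROOFS OF THE LOWER BOUNDS IN THEOREMS 1 AND 2

### B.1 Hidden Perturbations

Validity is required only in expectation. A mapping could therefore try to compensate for missing a perturbation by returning a huge matrix on the rare runs that find it. The next lemma excludes this by planting many perturbations at once. Supports are closed throughout.

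**Lemma 3.** *Let $(H,\Sigma)$ be random, where $H:\mathbb R^d\to[0,\infty)$ is $1$-Lipschitz, $H(0)=0$, and $\Sigma\in\mathcal S$. Suppose that, for some $\zeta>0$ and $\mu\ge0$,*

- *$\mathbb P(z\in\operatorname{supp}H)\le\zeta$ for every fixed $z$;*
- *$\mathbb E_{\epsilon\sim\mathcal N(0,\Sigma)}H(\epsilon)\ge\mu$ for every realization.*

*Let $\Psi$ be a valid $Q$-query mapping with $\|\mathbb E\Psi(f,x)\|\le V$ for all $L$-Lipschitz $f$ and all $x$. If $f_0$ is $\rho$-Lipschitz, $\rho\le L$, and $\|x_+-x_-\|>2D>0$, then*

$$\tfrac12\sum_\pm\mathbb E\Psi(f_0,x_\pm)\succeq\Big((L-\rho)^2\big(\mu-3\operatorname{tr}S/D\big)_+^2-8\zeta QV\Big)I .$$

*Proof.* Fix a unit vector $v$ and an independent uniform sign $s$. Let $G(z)=\min\{H(z),(D-\|z\|)_+\}$ and

$$f_G(x)=f_0(x)+s(L-\rho)\big[G(x_+-x)-G(x_--x)\big]v .$$

The two terms in brackets are $1$-Lipschitz and supported on disjoint closed balls. Their difference is locally, and hence globally, $1$-Lipschitz. Thus $f_G$ is $L$-Lipschitz, and it agrees with $f_0$ at $x_\pm$.

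*The variance is large.* Let $x^{\rm obs}$ be uniform on $\{x_+,x_-\}$, with independent noise $\epsilon\sim\mathcal N(0,\Sigma)$. Write $u_0$ for the perturbation under $f_0$. Then $v^\top u=v^\top u_0+s(L-\rho)W$, where

$$W=G(x_--x^{\rm obs}+\epsilon)-G(x_+-x^{\rm obs}+\epsilon).$$

Condition on $(H,\Sigma)$. Since $H(z)\le\|z\|$, we have $G=H$ on the ball of radius $D/2$. Hence $\mathbb EG(\epsilon)\ge\mu-2\operatorname{tr}S/D$. Also,

$$G(\pm(x_+-x_-)+\epsilon)\le(\|\epsilon\|-D)_+\le\|\epsilon\|^2/D .$$

With $\mu'=\mu-3\operatorname{tr}S/D$, the conditional mean of $W$ is therefore at least $\mu'$ at $x_-$ and at most $-\mu'$ at $x_+$. So $\operatorname{Var}W\ge(\mu')_+^2$.

Put $Z(G)=v^\top\Psi(f_G,x^{\rm obs})v\ge0$. Averaging over $s$ cancels the covariance between $v^\top u_0$ and $W$. Validity then gives

$$\mathbb EZ(G)\ge(L-\rho)^2(\mu')_+^2. \tag{8}$$

*Rare discoveries contribute little.* Say that a query $q$ *meets* $G$ if $x_+-q$ or $x_--q$ lies in $\operatorname{supp}G$. Let $E$ be the event that the run on $f_G$ meets $G$. All runs below share $s$, $x^{\rm obs}$ and the mapping's random seed. By locality and induction on the queries, $Z(G)=Z(0)$ outside $E$.

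Take $J=\lceil1/(4\zeta Q)\rceil$ independent copies $G_1,\dots,G_J$, and let $G_*=\max_jG_j$. The model $f_{G_*}$ is also $L$-Lipschitz. Let $E_j$ be the event that the run on $f_{G_j}$ meets $G_j$ and no other $G_i$. On $E_j$, that run coincides with the run on $f_{G_*}$. In particular, the events $E_j$ are disjoint.

The run on $f_{G_j}$ is independent of the other copies. Conditionally on that run and $G_j$, it meets another copy with probability at most $2\zeta Q(J-1)\le1/2$. Therefore

$$V\ge\mathbb EZ(G_*)\ge\sum_{j}\mathbb E[Z(G_j)\mathbf 1_{E_j}]\ge\tfrac J2\,\mathbb E[Z(G)\mathbf 1_E].$$

It follows that $\mathbb EZ(G)\le\mathbb EZ(0)+8\zeta QV$. Combining this with (8) proves the claim. $\square$

In the definition of $\Delta$, we may restrict to mappings with excess at most $L\sqrt{\operatorname{tr}S}$. These satisfy the lemma with $V=4L^2\operatorname{tr}S$. Taking $f_0=0$ and $D\to\infty$ gives

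$$\Delta(S,Q)^2\ge L^2\big(\mu^2-32\,\zeta Q\operatorname{tr}S\big). \tag{9}$$

### B.2 Proof of Theorem 2

Choose $c''>c$ and a pair $(\theta,p)$ feasible in (4) for $c''$. Let $P$ be a uniformly random projection of rank $k=\lfloor\theta d\rfloor$. Set

$$\Sigma=P+a^2P^\perp,\qquad H(z)=\big(\sqrt{1-p}\,\|Pz\|-\sqrt p\,\|P^\perp z\|-1\big)_+ . \tag{10}$$

The function $H$ is $1$-Lipschitz by Cauchy–Schwarz. Every point of its support satisfies $\|Pz\|^2>p\|z\|^2$. Since $k/d\le\theta<p$, inequality (2) allows $\zeta=e^{-c''d}$, and so $\zeta Q\to0$.

The Poincaré inequality gives $\mathbb E\|P\epsilon\|\ge\sqrt k-1$, while $\mathbb E\|P^\perp\epsilon\|\le a\sqrt{d-k}$. We may thus take $\mu=(\sqrt d\,\ell(k/d,p)-2)_+$. By (9),

$$\liminf_{d\to\infty}\frac{\Delta(I_d,Q)^2}{L^2d}\ge\ell(\theta,p)^2 .$$

Take the supremum over $(\theta,p)$, let $c''\downarrow c$, and apply Lemma 1. $\square$

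*Proof of (6).* Take $d=12$, $k=2$, $a=0$ and $1-p=Q^{-1/4}/6$. Replace the offset $1$ in (10) by a positive offset tending to zero. For $z\ne0$, the ratio $\|Pz\|^2/\|z\|^2$ has law $\mathrm{Beta}(1,5)$, so $\zeta=(1-p)^5$. Since $\mathbb E\|Pg\|=\sqrt{\pi/2}$, we can take $\mu^2\to\pi(1-p)/2$. Then (9) gives

$$\Delta(I_{12},Q)^2\ge\Big(\frac\pi{12}-\frac{384}{6^5}\Big)L^2Q^{-1/4}>0.46^2L^2Q^{-1/4}.\qquad\square$$

### B.3 Proof of Theorem 1

Rescale the input so that $\|S\|=1$. The hypothesis gives $\operatorname{tr}S\to\infty$. Fix $\eta\in(0,1/4)$, and put $p=\frac12+\eta$ and $T=\log(Q/\eta)$.

For $j\ge0$, group the eigenvectors of $S$ whose eigenvalues lie in $(s_j,(1-\eta)^j]$, where $s_j=(1-\eta)^{j+1}$. Discard at most one from each group to make its size $n_j$ even. Then discard every group with $n_j<(j+T)/\eta^2$. The total discarded trace is at most

$$\sum_{j\ge0}(1-\eta)^j\big(1+(j+T)/\eta^2\big)=O_\eta(\log 2Q)=o(\operatorname{tr}S).$$

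Hence the retained groups satisfy $\Gamma:=\sum_js_jn_j\ge(1-\eta-o(1))\operatorname{tr}S$.

In the span of each retained group, choose a uniformly random projection $P_j$ of rank $n_j/2$. Put $P=\sum_jP_j$ and $\Sigma=S^{1/2}(P+a^2P^\perp)S^{1/2}\in\mathcal S$. Let $z_j$ be the component of $S^{-1/2}z$ in group $j$, and define

$$X(z)^2=\sum_js_j\|P_jz_j\|^2,\qquad Y(z)^2=\sum_js_j\|z_j-P_jz_j\|^2,\qquad H=\big(\sqrt{1-p}\,X-\sqrt p\,Y-1\big)_+ ,$$

with $X,Y\ge0$. The eigenvalues in group $j$ exceed $s_j$. So $z\mapsto(X,Y)$ is $1$-Lipschitz, and hence so is $H$.

If $z\in\operatorname{supp}H$, then $\|P_jz_j\|^2>p\|z_j\|^2$ for some $j$. By (2) and $\mathrm{kl}(\frac12\|p)\ge2\eta^2$, this has probability at most

$$\sum_je^{-n_j\eta^2}\le\sum_{j\ge0}e^{-j-T}\le2\eta/Q=:\zeta .$$

For $\epsilon\sim\mathcal N(0,\Sigma)$, we have $\mathbb EX(\epsilon)^2=\Gamma/2$ and $\mathbb EY(\epsilon)^2=a^2\Gamma/2$. The Poincaré inequality allows

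$$\mu=\Big(\big(\sqrt{1-p}-a\sqrt p\big)\sqrt{\Gamma/2}-2\Big)_+ .$$

For part i), substitute these values into (9). For part ii), use Lemma 3 with $D=\operatorname{tr}S$ and $V=C_0L^2\operatorname{tr}S$. In both cases, divide by $L^2\operatorname{tr}S$, take the limit along the sequence, and let $\eta\downarrow0$. $\square$

## C PROOFS OF THEOREM 3 AND ITS COROLLARIES

### C.1 Upper Bounds

**Robust CP.** Take $N=\lceil2/\alpha\rceil$. Add the conformal quantile of the $\|e_i^{\rm obs}\|$ to that of $N$ independent copies of $\nu\|g\|$, each at miscoverage $\alpha/2$. Return the ball of this radius around the prediction. Under Assumption 2, $\|\epsilon^y\|$ is stochastically dominated by $\nu\|g\|$. The triangle inequality and a union bound prove validity. The procedure uses $N+1$ queries and has radius $(\sigma+\nu+o_P(1))\sqrt d$ on (5). Thus $r_*(c)\le\sigma+\nu$, also in the setting of Corollary 1.

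**Using Proposition 2.** Take $N=d$, and let $\overline Z$ be the average of $\|e_i^{\rm obs}\|^2+\psi(f,x_i^{\rm obs})$, with independent random seeds. By (1), $\mathbb E\overline Z\ge\mathbb E\|e^{\rm true}\|^2$. Each summand has second moment $O(d^2)$. The Gaussian vector $e^{\rm true}$ has covariance at most $(\bar\sigma+\nu)^2I$. Consequently,

$$\operatorname{Var}\big(\overline Z-\|e_{N+1}^{\rm true}\|^2\big)\le C_1d$$

for a constant $C_1=C_1(L,\bar\sigma,\nu)$. By Chebyshev's inequality, the ball around the prediction with squared radius $\overline Z+\sqrt{C_1d/\alpha}$ is valid. It uses at most $e^{cd+o(d)}$ queries. On (5), $R=\rho\sqrt d$, and therefore

$$r_*(c)^2\le\sigma^2+\big(\rho+L\sqrt{\gamma_\kappa(c)}\big)^2 .$$

This gives the upper bounds in parts i) and ii).

### C.2 A Volume Comparison

Choose $(\theta,p)$ with $\theta<p$ and $\mathrm{kl}(\theta\|p)>2c$, and take $P$ and $H$ as in (10). Let $x^{\rm obs}\sim\mathcal N(0,\tau^2I)$, where $\tau=0$ except in Corollary 1. Let $\epsilon^x=(P+aP^\perp)g$ be independent of $x^{\rm obs}$.

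For each $P$, Appendix C.3 constructs an instance satisfying Assumptions 1 and 2 with these properties:

- The model is $f_P(x)=\rho x-F(-x)$, where $F$ vanishes outside $\operatorname{supp}H$.
- The pair $(e^{\rm obs},e^{\rm true})$ is independent of $x^{\rm obs}$, and $e^{\rm obs}\sim\mathcal N(0,\sigma^2I)$.
- We have $e^{\rm true}\sim\mathcal N(0,t_1P+t_0P^\perp)$, where $t_0,t_1>0$ do not depend on $P$, and $\|e^{\rm true}\|/\sqrt d\to r_0$ in probability.

It suffices to specify $F$, $e^{\rm obs}$ and $\epsilon^y$. We then define $y^{\rm obs}=f_P(x^{\rm obs})-e^{\rm obs}$ and $y=y^{\rm obs}-\epsilon^y$.

**Lemma 4.** *Consider a procedure with $\log Q\le cd+o(d)$, and with $N\le Q$ if $\tau>0$. Let $\widehat{\mathcal C}_0$ be its output on the reference system. For every $r<r_0$, its coverage on these instances, averaged over $P$, is at most*

$$\mathbb P\big(\operatorname{rad}(\widehat{\mathcal C}_0)>r\sqrt d\big)+o(1).$$

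*Proof.* Couple the reference and alternative runs to have the same observed inputs, calibration residuals and random seed. The joint law of these variables does not depend on $P$. So the reference run is independent of $(P,e^{\rm true}_{N+1})$.

By (2), with probability $1-o(1)$, no reference query or observed input lies in $-\operatorname{supp}H$. When $\tau=0$, the observed inputs never lie there, whatever $N$ is. On this event, the two runs see the same data and answers, and $y_{N+1}=\rho x^{\rm obs}_{N+1}-e^{\rm true}_{N+1}$. The average coverage is thus at most

$$\mathbb P\big(e^{\rm true}_{N+1}\in\rho x^{\rm obs}_{N+1}-\widehat{\mathcal C}_0\big)+o(1).$$

Averaged over $P$, the density of $e^{\rm true}$ is rotation invariant and nonincreasing along rays. Among sets of a given volume, a centered ball therefore has the largest probability. The last probability is at most $\mathbb P(\|e^{\rm true}_{N+1}\|\le\operatorname{rad}(\widehat{\mathcal C}_0))$, and concentration of the norm finishes the proof. $\square$

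For valid procedures, Lemma 4 implies $r_*(c)\ge r_0$. The same volume comparison on the reference system itself gives $r_*(c)\ge\sqrt{\sigma^2+\rho^2}$. This completes part ii).

### C.3 The Hard Instances

We use two elementary observations. First, for unit vectors $n,n'$,

$$\|hn-h'n'\|^2=(h-h')^2+hh'\|n-n'\|^2 . \tag{11}$$

Second, a matrix that commutes with every orthogonal map preserving the range of $P$ is a linear combination of $P$ and $P^\perp$.

**Part i).** Here $\rho=\tau=0$. Put $F(z)=LH(z)Pz/\|Pz\|$, with value zero if $Pz=0$. Since $H(z)\le\|Pz\|$, identity (11) gives

$$\|F(z)-F(z')\|^2\le L^2\Big(\|Pz-Pz'\|^2+\big(\|P^\perp z\|-\|P^\perp z'\|\big)^2\Big)\le L^2\|z-z'\|^2 .$$

We have $u=F(\epsilon^x)$. By symmetry, $\mathbb E[ug^\top]=\beta P$, where

$$\beta=\frac Lk\,\mathbb E\big[H(\epsilon^x)\|Pg\|\big]\in[0,L].$$

Since $H(\epsilon^x)/\sqrt d\to\ell(\theta,p)$ and $\|Pg\|/\sqrt d\to\sqrt\theta$ in mean square, $\beta\to L\,\ell(\theta,p)/\sqrt\theta$.

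Set $\epsilon^y=\beta Pg$, and draw $e^{\rm obs}\sim\mathcal N(0,\sigma^2I)$ independently. Then $\operatorname{Cov}(\epsilon^y)\preceq\nu^2I$. Since $m=e^{\rm obs}+\epsilon^y-u$, we have $\operatorname{Cov}(m,\epsilon^y)=\beta^2P-\beta^2P=0$. Both assumptions hold, and

$$e^{\rm true}\sim\mathcal N(0,\sigma^2I+\beta^2P),\qquad r_0^2=\sigma^2+L^2\ell(\theta,p)^2 .$$

By Lemma 1, the supremum of $\ell(\theta,p)^2$ over our choices is $\gamma_\kappa(c)$. This proves part i). $\square$

**Part iii) and Corollary 1.** Suppose that $c<c_*(\kappa_\tau)$, where $\kappa_0=\kappa$. If $\kappa=\infty$, replace it by a large finite value that preserves this inequality. This only shrinks the class of instances, so we may assume $a>0$.

By Lemma 1, choose $(\theta,p)$ with $\mathrm{kl}(\theta\|p)>2c$ and $\ell_\tau>0$. Here $\ell_\tau$ is $\ell(\theta,p)$ computed with $\kappa_\tau^{-1/2}$ in place of $a$. Let $\chi(z)=H(z)/\|z\|\in[0,1]$, with $\chi(0)=0$. By (11), the map $z\mapsto\chi(z)z$ is $\sqrt2$-Lipschitz.

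The vector $z=\epsilon^x-x^{\rm obs}=-x$ is centered Gaussian with covariance $(1+\tau^2)(P+\kappa_\tau^{-1}P^\perp)$. Hence, in probability,

$$\chi(z)\to\chi_\infty=\frac{\ell_\tau}{\sqrt{\theta+(1-\theta)/\kappa_\tau}}\ge\ell_\tau .$$

By symmetry, $\mathbb E[\chi(z)zg^\top]=\beta_1P+\beta_0P^\perp$. In mean square, $\langle Pz,g\rangle/k\to1$ and $\langle P^\perp z,g\rangle/(d-k)\to a$. Since $\chi$ is bounded, $\beta_1\to\chi_\infty$ and $\beta_0\to a\chi_\infty$. Define

$$F(z)=\chi(z)\Big(\frac{\sigma+\nu-\rho}{\beta_1}\,Pz+\frac{\sigma+\nu-\rho a}{\beta_0}\,P^\perp z\Big).$$

For large $d$, both coefficients lie in $(0,\,2(\sigma+\nu)/(a\ell_\tau)]$. So $f_P$ is $L_0$-Lipschitz with

$$L_0=\nu+\frac{3(\sigma+\nu)}{a\,\ell_\tau}.$$

We have $u=\rho\epsilon^x+F(z)-F(-x^{\rm obs})$, and the last term is independent of $g$. The choice of coefficients therefore gives $\mathbb E[ug^\top]=(\sigma+\nu)I$.

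Set $e^{\rm obs}=\sigma g$ and $\epsilon^y=\nu g$. Then $m=(\sigma+\nu)g-u$ is uncorrelated with $\epsilon^y$, so both assumptions hold whenever $L\ge L_0$. Since $e^{\rm true}=(\sigma+\nu)g$, Lemma 4 applies with $r_0=\sigma+\nu$. $\square$

**Corollary 2.** Use the instances of part i) with $c=0$, $\ell(\theta,p)>0$, and Lipschitz constant $\min(L,\nu)$. Then $r_0>\sigma$. On the reference system with $\rho=0$, both NICP mappings return zero. Since $N\ge1/\alpha$, the resulting radius is at most $\max_i\|e_i^{\rm obs}\|$. This equals $(\sigma+o_P(1))\sqrt d$ by Gaussian concentration and $\log N=o(d)$. NICP makes $e^{o(d)}$ queries, so Lemma 4 with $\sigma<r<r_0$ shows that its coverage, averaged over $P$, tends to zero. For each $d$, choose a $P$ whose coverage is at most this average. $\square$
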